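## MINIMAX VARIANCE M-ESTIMATORS AND THE OBSTACLE PROBLEM: A SHORT PROOF OF THE COLLINS–WIENS THEOREM

Claude

*Autonomous unpublished manuscript*

Collins and Wiens (1985) characterized the least informative density in an $\varepsilon$-contamination neighbourhood of a smooth positive density which need not be strongly unimodal. A short, self-contained proof is given. The square root of the density solves a quadratic obstacle problem, and the necessary conditions follow from the monotonicity of one function. Examples show that the original statement needs four amendments: uniqueness requires positive minimum information; the weighted score need not be bounded; its derivative may jump infinitely often in a bounded interval; and the variance under nonsmooth contamination needs a boundary term. The amended characterization is proved for all the original weight functions. The saddlepoint property is proved when the weighted score is bounded at infinity, as originally assumed, and also when the weight defining total mass has infinite integral.

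*Key words and phrases.* Robust estimation, minimax variance, Fisher information, obstacle problem.

**1. Introduction and summary.** Suppose that a location parameter is to be estimated when the errors have a symmetric density

$$f=(1-\varepsilon)h+\varepsilon g, \tag{1.1}$$

with only $h$ and $\varepsilon$ given. Huber (1964) showed that the minimax variance M-estimator has score $\psi_0=-f_0'/f_0$, where $f_0=(1-\varepsilon)h+\varepsilon g_0$ has least Fisher information, and he found $f_0$ for strongly unimodal $h$. Collins and Wiens (1985), hereafter CW, dispensed with strong unimodality. Their Theorem 3 contains weight functions, so that it also covers multivariate location and scatter. In the univariate location case its central assertion is that, for some $\lambda\ge0$,

$$2\psi_0'-\psi_0^2\ge-\lambda,\qquad\text{with equality where } g_0>0. \tag{1.2}$$

CW obtain existence, uniqueness and the saddlepoint property by adapting several theorems of Huber. For necessity they define $\lambda$ by an integral and try a succession of perturbations. A separate argument gives regularity on the support of $g_0$, and a further one, only indicated, is offered for continuity and boundedness. Wiens (1986) and Collins and Wiens (1989) treat other neighbourhoods, and Ruckdeschel (2010) extends existence and uniqueness to group models. I know of no later proof of the theorem itself.

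The proof below needs one kind of perturbation. With $u=\sqrt f$, the problem is to minimize $\int u'^2$ subject to $u\ge\sqrt{(1-\varepsilon)h}$ and a bound on $\int u^2$. Raising the solution $u_0$ on an interval shows that

$$m(x)=-4u_0'(x)+\lambda\int_0^x u_0$$

is nondecreasing, and lowering it shows that $m$ is constant on intervals where $g_0>0$. The regularity of $\psi_0$, condition (1.2) and the boundary conditions are all read off from this. Only textbook real analysis and elementary Hilbert space theory are assumed.

The tools are not new. The square root substitution appears in Good and Gaskins (1971) and in Chapter 4 of Huber (1981). The smooth-fit argument is classical for obstacle problems; see Chapter II of Kinderlehrer and Stampacchia (1980). The bound (2.10) is a one-dimensional form of the inequality of Lewy and Stampacchia (1970), for which see also Gigli and Mosconi (2014). Sufficiency rests, as in CW, on an integration by parts, and the passage from information to variance is essentially Huber's.

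The theorem cannot be proved word for word, because some of its clauses are false. Section 2 proves an amended version. Section 3 shows by examples that the amendments are forced. Section 4 deduces the original sufficient conditions unchanged, and shows that boundedness is indeed necessary in univariate location problems, and in multivariate ones when $h'/h$ is continuous at the origin.

**2. The general theory.** Absolute continuity is always meant on compact subintervals, and integrals without limits are over $(0,\infty)$. The weights $\nu,\eta$ satisfy the assumptions of CW:

- (C.1) both are absolutely continuous on $[0,\infty)$, and positive and $C^1$ on $(0,\infty)$;
- (C.2) $\nu'/\nu$ is bounded near $\infty$;
- (C.3) $\liminf_{x\to\infty}\eta(x)>0$.

Put $\sigma=\eta\nu$. Univariate location is the case $\nu=\eta=1$.

Let $\mathcal G$ consist of the nonnegative measures $G$ on $(0,\infty)$ with $\int\nu\,dG\le\frac12$. Fix $0<\varepsilon<1$ and $H\in\mathcal G$, with density $h$ absolutely continuous on $[0,\infty)$. Let $\mathcal F=\{(1-\varepsilon)H+\varepsilon G:G\in\mathcal G\}$, and let $\mathcal F'$ consist of those members whose density is absolutely continuous on $[0,\infty)$. The information is

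$$I(F)=\sup_\psi\ 2\Big(\int(\psi\sigma)'\,dF\Big)^2\Big/\int\psi^2\sigma\,dF, \tag{2.1}$$

over nonzero $C^1$ functions with compact support in $(0,\infty)$. Of the five assumptions of CW on $H$, only these are needed:

- (H.1) $I(H)<\infty$;
- (H.2) $h>0$ on $[0,\infty)$;
- (H.4) $\zeta=-h'/h$ is $C^1$ on $(0,\infty)$.

Let $\Psi$ be the class of continuous, piecewise $C^1$ functions on $[0,\infty)$. The variance

$$V(\psi,f)=\int\psi^2\sigma f\Big/\,2\Big(\int\psi\sigma f'\Big)^2 \tag{2.2}$$

is regarded as defined when both integrals are finite and $\psi\not\equiv0$. The operator $J$ is given by

$$\nu J(\psi)=2(\psi\sigma)'-\psi^2\sigma .$$

Two small lemmas are used. The first follows Theorem 4.2 of Huber (1981).

**LEMMA 1.** *For $F\in\mathcal F$, $I(F)<\infty$ if and only if $F$ has a density $f$, absolutely continuous on $(0,\infty)$, with $\int\sigma f'^2/f<\infty$. In that case $I(F)=2\int\sigma f'^2/f$.*

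**PROOF.** If (2.1) is finite, the Riesz theorem gives $s\in L^2(\sigma\,dF)$ with $\int\chi'\,dF=\int\chi s\,dF$ for all test functions $\chi=\psi\sigma$. Thus the distributional derivative of $dF$ is the measure $-s\,dF$. So $F$ has a density $f$, and then $f'=-sf$ is locally integrable. The converse and the formula follow from integration by parts, the Cauchy–Schwarz inequality and the density of test functions in $L^2(\sigma\,dF)$. $\square$

**LEMMA 2.** *Let $e$ be $0$ or $\infty$, and let $v$ be absolutely continuous on $(0,\infty)$. If $rv'$ is integrable near $e$ and $|rv|\ge c>0$ near $e$, then $v$ has a finite nonzero limit at $e$.*

**PROOF.** $|(\log|v|)'|\le|rv'|/c$. $\square$

In the theorem, $F_0$ has density $f_0=(1-\varepsilon)h+\varepsilon g_0$ and score $\psi_0=-f_0'/f_0$. Primes mark the two conditions which differ from those of CW.

**THEOREM 3.** *Assume (C.1)–(C.3), (H.1), (H.2) and (H.4). Then $I$ attains its minimum $I_0$ over $\mathcal F$, and every minimizer lies in $\mathcal F'$. Suppose further that $I_0>0$, as is always the case if $\int\nu=\infty$. Then the minimizer is unique, and the following hold.*

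(A) *A member $F_0$ of $\mathcal F'$ is the minimizer if and only if there are $\lambda\ge0$ and an open set $B\subseteq(0,\infty)$, with components $B_j$, such that:*

- (P.1′) *$I(F_0)<\infty$, and $\psi_0$ is absolutely continuous on $(0,\infty)$, with a derivative which exists and is continuous outside a countable set.*
- (P.2) *$f_0\nu\to0$ at $\infty$.*
- (P.3) *$\psi_0=\zeta$ off $B$, and $J(\psi_0)=-\lambda$ on $B$.*
- (P.4) *$f_0=(1-\varepsilon)h$ off $B$. On $B_j$, $f_0=(1-\varepsilon)k_j\sup_{B_j}(h/k_j)$, where $k_j>0$ and $-k_j'/k_j=\psi_0$. The supremum is attained at each endpoint of $B_j$ lying in $(0,\infty)$.*
- (P.5) *$\int_B\nu g_0\le\frac12$, with equality if $\lambda>0$.*
- (P.6) *$\{x>0:J(\zeta)(x)<-\lambda\}\subseteq B$.*
- (P.7′) *$\psi_0\sigma$ has a finite limit at $0$, and $(\psi_0\sigma)(0+)\,g_0(0)=0\le(\psi_0\sigma)(0+)$. If $\int\nu<\infty$, then also $\psi_0\sigma\sqrt{f_0}$ has a finite nonpositive limit at $\infty$, and $g_0\to0$ there unless that limit is zero.*

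(B) *Let $F_0$ be the minimizer. If $\psi_0\eta$ is bounded near $\infty$, or if $\int\nu=\infty$, then*

$$V(\psi_0,f)\le 1/I_0=V(\psi_0,f_0)\le V(\psi,f_0) \tag{2.3}$$

*for all $\psi\in\Psi$ and $F\in\mathcal F'$ for which these variances are defined. In particular $(\psi_0,f_0)$ is a saddlepoint when $\psi_0\in\Psi$.*

(C) *Under the hypotheses of (B), put, for $F\in\mathcal F$,*

$$N(F)=\int\psi_0^2\sigma\,dF,\qquad D(F)=\int(\psi_0\sigma)'\,dF+(\psi_0\sigma)(0+)\liminf_{x\downarrow0}\frac{F((0,x])}{x}. \tag{2.4}$$

*Here $0\cdot\infty=0$, and any Dini derivate may be used where the derivative does not exist. The ratio $N(F)/2D(F)^2$ equals $V(\psi_0,f)$ for the $F$ admitted in (B), and is at most $1/I_0$ for every $F\in\mathcal F$ with $N(F)<\infty$.*

**PROOF.** Put

$$a=\sqrt{(1-\varepsilon)h},\qquad A(u)=4\int\sigma u'^2,\qquad M(u)=\int\nu u^2,\qquad T=M(a)+\varepsilon/2 .$$

The absolutely continuous functions on $(0,\infty)$ with $A+M<\infty$ form a Hilbert space $E$, in which convergence implies locally uniform convergence. By Lemma 1, the relation $f=u^2$ identifies the members of $\mathcal F$ of finite information with the closed convex set

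$$K=\{u\in E:\ u\ge a,\ M(u)\le T\},$$

and $I=2A$ there. By (H.1), $a\in K$.

For $u_0=\sqrt{f_0}\in K$, $\lambda\ge0$ and $\varphi\in E$, write $Q=A+\lambda M$ and

$$q=-4\sigma u_0'=2\psi_0\sigma u_0,\qquad m(x)=q(x)+\lambda\int_0^x\nu u_0,\qquad L(\varphi)=\int(-q\varphi'+\lambda\nu u_0\varphi).$$

Note that $q\varphi'$ is integrable, by the Cauchy–Schwarz inequality. Direct calculation gives

$$Q(u_0+\varphi)=Q(u_0)+2L(\varphi)+Q(\varphi) \tag{2.5}$$

and, wherever $\psi_0$ is differentiable,

$$m'=\nu u_0\,(J(\psi_0)+\lambda). \tag{2.6}$$

*Step 1: existence and uniqueness.* A minimizing sequence in $K$ is bounded in $E$, so it has a weakly convergent subsequence. Since $K$ is weakly closed and $A$ is weakly lower semicontinuous, the limit $u_0$ is a minimizer. If $I_0=0$, then $u_0$ is a positive constant, which forces $\int\nu<\infty$.

Let $I_0>0$. By the parallelogram law, two minimizers have the same derivative, so they are $u_0$ and $u_0+c$ with, say, $c\ge0$. The function $(u_0^2+c^2)^{1/2}$ lies between them, and hence in $K$. If $c>0$, its derivative is smaller in modulus than $u_0'$ wherever $u_0'\ne0$, contradicting minimality.

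*Step 2: the function $m$ is monotone.* Let $u_0$ be any minimizer. The function

$$t\mapsto\inf\{A(u):u\in E,\ u\ge a,\ M(u)\le t\}$$

is convex and nonincreasing on $[M(a),\infty)$. At the interior point $T$ it has a supporting line, of slope $-\lambda\le0$ say. Hence $A(u)+\lambda M(u)\ge A(u_0)+\lambda T$ for all $u\ge a$ in $E$. Taking $u=u_0$ gives $\lambda M(u_0)=\lambda T$. This is (P.5), with

$$B=\{x>0:u_0(x)>a(x)\},\qquad C=(0,\infty)\setminus B .$$

It also shows that $u_0$ minimizes $Q$ over $\{u\ge a\}$. By (2.5), $L(\varphi)\ge0$ for bounded $\varphi\ge0$ in $E$, with equality if $u_0-a$ is bounded away from zero on the support of $\varphi$.

Let $\varphi$ equal $1$ on $[x,y]$ and fall linearly to $0$ within distance $\delta$ on each side. If $x<y$ are Lebesgue points of $q$, then $L(\varphi)\to m(y)-m(x)$ as $\delta\to0$. Therefore

$$m(x)\le m(y),\quad\text{with equality if $u_0-a$ is bounded away from $0$ near $[x,y]$.} \tag{2.7}$$

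By omitting the left ramp we may take $x=0$, with $m(0):=0$. If $\int\nu<\infty$ we may likewise take $y=\infty$, with $m(\infty):=\lambda\int\nu u_0$. After a change on a null set, $m$ is thus nonnegative, nondecreasing, and constant on each $B_j$.

*Step 3: the interior conditions.* Since $m$ is nondecreasing, $u_0$ has one-sided derivatives with $u_0'(x-)\ge u_0'(x+)$, and these are equal on $B$. At $x\in C$ the function $u_0-a$ has a minimum, so $u_0'(x-)\le a'(x)\le u_0'(x+)$. Hence $u_0$ is $C^1$, and $u_0'=a'$ on $C$. With (2.6) this gives (P.3).

Compare $m$ with the $C^1$ function $n(x)=-4(\sigma a')(x)+\lambda\int_0^x\nu u_0$. We have

$$m-n=-4\sigma(u_0-a)', \tag{2.8}$$

$$m=n\quad\text{and}\quad n'=\nu a\,(J(\zeta)+\lambda)\quad\text{on } C. \tag{2.9}$$

If $n'(x)<0$ at some $x\in C$, then $m>n$ just to the right of $x$. By (2.8), $u_0-a$ becomes negative there, which is impossible. This proves (P.6).

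For $0<x<y$, the increment $m(y)-m(x)$ is zero if $[x,y]$ misses $C$. Otherwise it is the increment of $n$ between the first and last points of $C\cap[x,y]$. So

$$0\le m(y)-m(x)\le(y-x)\max_{[x,y]}|n'|, \tag{2.10}$$

and $m$ and $\psi_0$ are locally Lipschitz.

Clearly $m$ is $C^1$ on $B$ and on the interior of $C$. Any other point $x$ which is not an endpoint of some $B_j$ is a limit of whole components $B_j$. Each of these contains a zero of $n'$, by Rolle's theorem, so $n'(x)=0$. Then (2.10) shows that $m'$ exists and is continuous at $x$. This proves (P.1′), with exceptions only at endpoints of the $B_j$.

For (P.4) take $k_j=f_0$. It must be shown that $\inf_{B_j}f_0/h=1-\varepsilon$, and this value is taken at any endpoint in $(0,\infty)$. If $B=(0,\infty)$ and the infimum were larger, then $\theta f_0$ would be admissible for some $\theta<1$, with information $\theta I_0<I_0$.

*Step 4: the two ends.* By (C.2) and (C.3), $(f_0\nu)'=2\nu u_0u_0'+\nu'u_0^2$ is integrable near $\infty$. So is $f_0\nu$, and (P.2) follows.

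Let $e\in\{0,\infty\}$ be an end near which $\nu$ is integrable. We claim that

$$q\text{ has a finite limit }q(e),\qquad q(0)\ge0\ge q(\infty),\qquad g_0\to0\text{ at }e\text{ unless }q(e)=0. \tag{2.11}$$

The first two assertions are immediate from (2.7). If $q(e)\ne0$, then $\varphi'$ is integrable near $e$ for each $\varphi\in E$, since $q\varphi'$ is. So $u_0$ and $a$ have finite limits at $e$. Were these different, equality would hold in (2.7) near $e$, giving $q(e)=0$. This proves (2.11).

Next we show that $u_0'$ is integrable near $0$. On each $B_j$ the function $q$ is nonincreasing, so $u_0$ first falls and then rises, either phase being possibly absent. If both endpoints of $B_j$ are in $C$, it follows that $\int_{B_j}|u_0'|\le\int_{B_j}|a'|$, because $a$ lies below $u_0$ and has the same end values. As $u_0'=a'$ on $C$, this settles the case in which $C$ accumulates at $0$. Otherwise some $B_j$ starts at $0$. Then either $q(0)>0$, a case just treated, or $q\le0$ on $B_j$, and $u_0$ is positive and nondecreasing there.

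Thus $F_0\in\mathcal F'$. For members of $\mathcal F'$, (2.11) is a restatement of (P.7′). Necessity is proved.

*Step 5: sufficiency.* Assume the conditions of (A). Let $u\in K$ and $\varphi=u-u_0$. On $B$, $m'=0$ by (2.6). Off $B$ we have $\psi_0=\zeta$, hence $\psi_0'=\zeta'$ a.e., and so $m'\ge0$ a.e. by (P.6). Also $\varphi=u-a\ge0$ off $B$. Thus $m'\varphi\ge0$ a.e., and

$$\int_x^y(-q\varphi'+\lambda\nu u_0\varphi)=\int_x^y m'\varphi+(q\varphi)(x)-(q\varphi)(y)\ \ge\ (q\varphi)(x)-(q\varphi)(y).$$

Consequently $L(\varphi)\ge0$ unless, for some $c>0$, either $q\varphi\le-c$ near $0$ or $q\varphi\ge c$ near $\infty$.

Suppose that one of these holds, at the end $e$. By Lemma 2, $\varphi$ has a finite nonzero limit at $e$, so $\nu$ is integrable near $e$ and (2.11) applies. Comparing signs gives $q(e)\ne0$ and $\varphi(e)<0$. But then $g_0\to0$ at $e$, and $\varphi\ge a-u_0\ge-\sqrt{\varepsilon g_0}\to0$, a contradiction.

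So $L(\varphi)\ge0$, and $Q(u)\ge Q(u_0)$ by (2.5). Since $\lambda M(u)\le\lambda T=\lambda M(u_0)$ by (P.5), we conclude that $A(u)\ge A(u_0)$.

*Step 6: parts (B) and (C).* Put $p=\psi_0\sigma$. Since $m$ is nondecreasing, (2.6) gives $J(\psi_0)\ge-\lambda$ at every point, whichever Dini derivate is used. In particular $2p'\ge-\lambda\nu$, so $D(F)$ is well defined in $(-\infty,\infty]$. For $G\in\mathcal G$, (P.3)–(P.5) give

$$\int J(\psi_0)\nu\,dG\ \ge\ -\lambda/2\ =\ \int J(\psi_0)\nu g_0 .$$

By (P.7′), the last term of $D(F)$ is also least at $F_0$. Since $2p'-\psi_0^2\sigma=\nu J(\psi_0)$, it follows that

$$2D(F)-N(F)\ \ge\ 2D(F_0)-N(F_0)\qquad\text{whenever } N(F)<\infty. \tag{2.12}$$

Now let $F\in\mathcal F'$, with $pf'$ integrable. Then $pf\to0$ along a sequence tending to $\infty$. If $\psi_0\eta$ is bounded near $\infty$, this is because $\nu f$ is integrable. If $\int\nu=\infty$, it follows from Lemma 2, since $f$ cannot have a nonzero limit. Integration by parts along this sequence gives $D(F)=-\int pf'$, and so $V(\psi_0,f)=N(F)/2D(F)^2$.

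In particular $D(F_0)=N(F_0)=I_0/2$, so $V(\psi_0,f_0)=1/I_0$. Now (2.12) reads

$$2D(F)\ge N(F)+I_0/2\ge2\sqrt{N(F)I_0/2}.$$

This proves (C) and the first inequality in (2.3). The last inequality in (2.3) is the Cauchy–Schwarz inequality. $\square$

**REMARK 2.1.** The hypothesis $I_0>0$ was used only for uniqueness, for the necessity of (P.4), and to make $1/I_0$ finite.

**REMARK 2.2.** When $(\psi_0\sigma)(0+)=0$, the ratio in (C) is the variance used by CW. Their hypotheses that $(\psi_0\eta)'$ be semicontinuous and vanish at infinity are not needed. If an upper semicontinuous version of the derivative is given, it too satisfies $J(\psi_0)\ge-\lambda$ everywhere, and Step 6 applies to it. An atom at the origin may be admitted in (C) in the same way, if $J(\psi_0)$ is upper semicontinuous there.

**3. Examples.** In place of (P.1′) and (P.7′), CW have the following conditions.

- (P.1) On $(0,\infty)$, $\psi_0\eta$ is bounded, absolutely continuous and piecewise $C^1$.
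- (P.7) $(\psi_0\eta)(0+)\,\nu(0)g_0(0)=0\le(\psi_0\eta)(0+)$.

They also omit the hypothesis $I_0>0$ and the boundary term in (2.4). Each example below satisfies all their assumptions, including the unused ones: $I(H)>0$, $h\nu\to0$ at $\infty$, and $(\zeta\sigma)(0+)\ge0$.

**EXAMPLE 3.1.** *Uniqueness can fail.* Let $\eta=1$, $\nu(x)=h(x)=e^{-x}$ and $\varepsilon>\frac12$. Every constant density with value in $[1-\varepsilon,\frac12]$ is admissible and has zero information.

**EXAMPLE 3.2.** *The function $\psi_0\eta$ can be unbounded at infinity.* Let $\nu=1$, $\eta(x)=x^2$, and let $h$ be standard normal. Then $\zeta(x)=x$ and $J(\zeta)=6x^2-x^4$. Put $f_0=(1-\varepsilon)h$ on $[0,2]$ and $f_0(x)=(1-\varepsilon)h(2)(2/x)^4$ beyond, with $\varepsilon$ chosen so that $\int f_0=\frac12$. Then $\psi_0(x)=\min(x,4/x)$, and the conditions of (A) hold with $\lambda=8$ and $B=(2,\infty)$. But $(\psi_0\eta)(x)=4x$ on $B$. This is a one-dimensional form of Example 3.6 of CW, where the same growth occurs.

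**EXAMPLE 3.3.** *It can also be unbounded at the origin.* Let $\nu(x)=x^4$, $\eta=1$ and $h(x)\propto(1+\sqrt x)^{-12}$. Example 3.3 of CW has a cusp of the same kind. Here $\zeta(x)=6/(x+\sqrt x)$, so $x\zeta'\ge-\zeta$ and $x\zeta\le6$. Hence $J(\zeta)=2\zeta'+8\zeta/x-\zeta^2\ge0$, and (A) holds with $\lambda=0$ and $B=\emptyset$. Thus $\psi_0\eta=\zeta$, and the limit in (P.7) is infinite.

**EXAMPLE 3.4.** *The derivative $\psi_0'$ can jump infinitely often in a bounded interval.* Let $\nu=\eta=1$, $\rho(x)=(x-1)(2-x)$ and

$$S=\{1\}\cup\bigcup_{i\ge0}\,[1+2^{-2i-1},\,1+2^{-2i}].$$

Put $\psi_0=1$ on $[2,\infty)$, and continue it backwards as the solution of $2\psi_0'-\psi_0^2=-1+\rho1_S$. Since $\int_1^2\rho=\frac16$, it stays in $[\frac{11}{12},1]$. Let $f_0$ have this score and mass $\frac12$.

On each component $(s,t)$ of $[1,2]\setminus S$ put

$$b(x)=\rho(x)(x-s)^2(t-x)^2/\,4(t-s)^2,$$

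and put $b=0$ elsewhere. Define $h$ and $\varepsilon$ by $(1-\varepsilon)h=f_0e^{-b}$ and $\int h=\frac12$. At $s$ and $t$ the function $b''$ has inner limit $\rho/2$, and $b''=O(x-1)$ as $x\downarrow1$. Hence $\zeta=\psi_0+b'$ is $C^1$. The conditions of (A) hold with $\lambda=1$ and $B=(0,\infty)\setminus S$, yet $\psi_0'$ jumps at every such $s$ and $t$.

**EXAMPLE 3.5.** *The boundary term in (2.4) is needed.* For $\nu=\eta=1$ and $h(x)=\frac12e^{-x}$, the solution is $\psi_0\equiv1-\varepsilon$, as noted in Example 3.1 of CW. Without the boundary term, $D$ would vanish identically.

**4. Theory for bounded scores.** It remains to recover (P.1) and (P.7). In view of Example 3.4, "piecewise $C^1$" is now understood as in (P.1′), with countably many exceptional points allowed.

**COROLLARY 4.** *Make the assumptions of Theorem 3, including $I_0>0$.*

(i) *If $F_0\in\mathcal F'$ satisfies (P.1)–(P.7), then it is the minimizer, and the conclusions of (B) and (C) hold. If also $\psi_0\in\Psi$, then $N(F)<\infty$ for every $F\in\mathcal F$.*

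(ii) *The minimizer satisfies (P.7) whenever $\psi_0\eta$ has a finite limit at $0$.*

(iii) *Suppose that $\eta$ is bounded. Suppose also either that $\nu(0)>0$, or that $\nu$ is nondecreasing near $0$ and $\zeta\eta$ has a finite limit at $0$. Then the minimizer satisfies (P.1) and (P.7).*

**PROOF.** Write $w=\psi_0\eta$.

(i) The integrand $\sigma f_0'^2/f_0$ equals both $|w\nu f_0'|$ and $(w^2/\eta)\nu f_0$. The first form is integrable near $0$ and the second near $\infty$, so (P.1′) holds. At $0$, (P.7′) follows from (P.7). If $\int\nu<\infty$, then $\nu$ is bounded by (C.2), and $\psi_0\sigma\sqrt{f_0}=w\sqrt\nu\sqrt{f_0\nu}\to0$ by (P.2). So Theorem 3 applies. If $\psi_0\in\Psi$, then $\psi_0^2\eta$ is bounded by (C.3), and $N(F)$ is finite.

(ii) The equality in (P.7) is contained in (P.7′). Since $m\ge0$,

$$2w\nu u_0\ge-\lambda\int_0^x\nu u_0. \tag{4.1}$$

If $w(0+)<0$, Gronwall's inequality would make $\nu u_0$ vanish near $0$, which is absurd.

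(iii) We have $2w'+2w\nu'/\nu-w^2/\eta=J(\psi_0)\ge-\lambda$. So there are positive $x_0$, $R$ and $c$ such that $w'\ge cw^2$ a.e. on $\{x\ge x_0:|w(x)|\ge R\}$. Beyond $x_0$, therefore, $w$ cannot fall below $\min(w(x_0),-R)$. Nor can it exceed $R$, for it would then become infinite at a finite point.

By (ii), it remains to show that $w(0+)$ exists and is finite. If $\nu(0)>0$ this is contained in (P.7′), so let $\nu(0)=0$. By (4.1) and the monotonicity of $\nu$, the negative part of $W=q/\nu=2wu_0$ tends to $0$ at the origin. Near $0$, its positive part $W^+$ is nonincreasing on each $B_j$.

If $C$ accumulates at $0$, then $W^+$ lies between its values at neighbouring points of $C$. At those points $W=2\zeta\eta a$, which has a finite limit.

Otherwise some $B_j$ starts at $0$. If $q(0)>0$, then $g_0(0)=0$, while $\psi_0>\zeta$ near $0$ because $\zeta\sigma\to0$. Then $f_0/h$ would drop below $1-\varepsilon$. Hence $q(0)=0$, and $W^+=0$ near $0$. $\square$

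Part (iii) covers every univariate location problem. It also covers $d$-dimensional location, where $\nu(x)\propto x^{d-1}$ and $\eta$ is constant, whenever $\zeta$ is continuous at the origin.
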